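# Dimension-Free Rate-Distortion Guarantees for Unsupervised Coding for Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codecs for machines are often trained without labels, by minimising the mean squared error (MSE) of a feature tensor. This is known to be worse than supervised training, but that fact does not say when it works. For every classification task with separated classes, we determine the rate at which all MSE-optimal codecs solve the task for all sources, up to factors depending only on the separation. This rate is the inverse square of a geometric quantity that we call the subgaussian margin. We then compare MSE distillation with arbitrary codecs that do not know the orientation of the task. If any such codec succeeds with $k$ nats, distillation succeeds with $O(k^2)$ nats, and the exponent is optimal. Conversely, if distillation succeeds at rate $R$, some such codec succeeds at rate $O(R^{3/2})$. None of these bounds involves the feature dimension.

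**Index Terms:** Rate-Distortion Theory, Coding for Machines, Model Distillation, Mismatched Distortion, Hypercontractivity.

## 1 Introduction

In coding for machines, an edge device compresses a signal so that a server can analyse it. When task labels are unavailable, the usual practice is to choose a layer $Y$ of the task model, called the *distillation point*, and to train the codec to reproduce that layer in MSE.

Harell *et al.* [1] formalise this practice through the *induced distortion set* $\mathcal D_T^*(D_Y;Y)$, the set of task distortions attained by codecs that are optimal for $Y$. They study its smallest element and show that supervised training improves on it. A designer without labels cannot choose among these codecs, however, and is exposed to the largest element. We therefore ask: **at what rate is the largest induced distortion guaranteed to be small, and could a different task-agnostic design need far less?**

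The elementary answer is to make the MSE small compared with the squared distance between classes. For a source spread over $n$ dimensions, this costs a rate proportional to $n$. We show that a codec can solve the task while its MSE is still large, provided that the MSE is close to the best possible at its rate. Our contributions are:

- We bound the task error of any codec by a term exponentially small in its rate, plus a multiple of its *excess* MSE. Both terms are governed by one margin $\sigma$.
- We prove a matching converse for every task. At fixed class separation, the worst-case rate of distillation is of order $\sigma^{-2}$.
- We prove that distillation needs at most the square of the rate of any oblivious codec, and that this is sharp. With a converse, this shows that the two approaches solve the same families of tasks at bounded rate.

Section 2 reviews earlier work and states the results, Section 3 draws consequences for design, and Section 4 concludes. Proofs of the theorems are in Appendix A. Rates are in nats, $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive absolute constants whose values may change between statements.

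## 2 Rate-Distortion Theory for Distillation

### 2.1 Introduction

The comparison of distillation points in [2] assumes that the intervening layers preserve distortion exactly. The authors of [1] find this too restrictive, and instead give empirical support for a clustering score called task-appropriateness. The bounds in [3], [4] concern codecs optimised for the task, and [5] compares training objectives in a Gaussian model. Lapidoth [6] studies mismatch between the distortion used for encoding and the one used for evaluation. Closest in form to our first theorem is a bound of Levrard [7]. Under a margin condition on the source, it controls the disagreement with an optimal $k$-means partition by the excess distortion. Our bound concerns externally given labels and holds for every source on the feature set.

We start from the classical optimality conditions for a test channel [8]. For squared error, their second-order form is Rose's condition on posterior covariances [9]. Wang and Gündüz [10] relate the rate-distortion function near zero rate to a subgaussian constant of the source.

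Our analysis of oblivious codecs uses the hypercontractive method of Gavinsky *et al.* [11], which Klartag and Regev [12] brought to the sphere. That work and its recent successors [13], [14] treat specific problems, notably vector-in-subspace. Here we need a bound for arbitrary classes, whose distributions may be centred anywhere in the ball. We know of no earlier characterisation of the tasks that MSE-optimal coding can serve.

### 2.2 Problem Formulation

Let the features be normalised, so that they lie in a compact set $\mathcal Y\subset S^{n-1}$. A *task* is a non-constant map $h:\mathcal Y\to\mathcal T$ to a finite label set, with separation

$$\Delta=\inf\{\|y-y'\|:h(y)\ne h(y')\}>0 .$$

A *source* is any random $Y\in\mathcal Y$, and $T=h(Y)$. As in [1], a *codec* is a test channel from $Y$ to $\widehat Y\in\mathbb R^n$, with rate $I(Y;\widehat Y)$. Let $D(R)$ be the least MSE at rate at most $R$. A codec attaining it is *$Y$-optimal at rate $R$*.

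Reconstructions generally lie outside $\mathcal Y$, so a *backend* is a Borel map $\tilde h:\mathbb R^n\to\mathcal T$. Its task error is $\Pr(\tilde h(\widehat Y)\ne T)$.

**Definition 1.** The *distillation rate* $R^*$ is the infimum of those $R_0\ge1$ with the following property: for every source and every $R\ge R_0$, each $Y$-optimal codec at rate $R$ has task error at most $1/3$ with some backend.

We call a random vector $Y$ *$s$-narrow about $z$* if

$$\mathbb E e^{\langle w,Y-z\rangle}\le 2e^{s^2\|w\|^2/2}\qquad\text{for all }w\in\mathbb R^n .$$

For every unit vector $u$, this implies

$$\Pr(|\langle u,Y-z\rangle|>x)\le4e^{-x^2/2s^2},\qquad \mathbb E\langle u,Y-z\rangle^2\le8s^2 .\tag{1}$$

Two sources $Y^+,Y^-$ are *opposed* if their labels lie in disjoint subsets of $\mathcal T$.

**Definition 2.** The *subgaussian margin* $\sigma$ is the infimum of those $s$ for which two opposed sources are $s$-narrow about a common point.

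The margin is small when two groups of classes can surround the same point with clouds that are thin in every single direction. Such clouds may still have large radius. Summing (1) over a basis gives the first inequality below, and taking $z=0$ gives the second:

$$\Delta^2/(32n)\le\sigma^2\le1 .\tag{2}$$

### 2.3 The Rate of Distillation

Let $L_\lambda$ be the infimum of the training loss $I(Y;\widehat Y)+\lambda\mathbb E\|Y-\widehat Y\|^2$.

**Theorem 1.** *There is a backend $h^*$, extending $h$ and depending only on the task, such that the following holds for every source. Every codec of rate at most $R>0$ satisfies*

$$\Pr(h^*(\widehat Y)\ne T)\le5\cdot2^{-R\sigma^2}+\frac{3}{2\sigma^2}\Big(\mathbb E\|Y-\widehat Y\|^2-D(R)\Big).\tag{3}$$

*Moreover, for $\lambda>0$, every codec with training loss at most $L_\lambda+\delta$ satisfies*

$$\Pr(h^*(\widehat Y)\ne T)\le\frac{\delta+3\cdot2^{-\lambda\sigma^2}}{\lambda\sigma^2\ln2}.\tag{4}$$

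The same margin gives a converse for each individual task.

**Theorem 2.** *If $1\le R\le c\Delta^4/\sigma^2$, there is a finitely supported source for which every $Y$-optimal codec at rate $R$ has task error at least $2/5$ with every backend.*

**Corollary 2.1.** *Every task satisfies $c\Delta^4/\sigma^2\le R^*\le4/\sigma^2$.*

### 2.4 Comparison with Oblivious Codecs

Random projections and locality-sensitive hashing are also task-agnostic, and they make no attempt to minimise MSE. The next definition covers these methods. It also allows the encoder to be tailored to the shape of the classes, withholding only their orientation.

**Definition 3.** An *oblivious codec* is a random Borel map $m:S^{n-1}\to\{1,\dots,M\}$, whose randomness is shared with the decoder. It *solves* the task if, for each orthogonal matrix $O$, some decoder recovers $h(y)$ from $m(Oy)$ with probability at least $2/3$ for every $y\in\mathcal Y$. The *oblivious rate* $k$ is the least value of $\max\{1,\ln M\}$ over such codecs.

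**Theorem 3.** *Every task satisfies $\sigma^{-2}\le C(k^2/\Delta^2+k/\Delta^4)$.*

**Theorem 4.** *Every task satisfies $k\le C\sigma^{-3}$.*

Combining these with Corollary 2.1 gives our main conclusion.

**Corollary 4.1.** *For every task, in every dimension and with any number of classes,*

$$c\Delta^4k^{2/3}\le R^*\le C\left(\frac{k^2}{\Delta^2}+\frac{k}{\Delta^4}\right).$$

*In particular, a family of tasks with separation bounded below has bounded distillation rate if and only if it has bounded oblivious rate.*

#### 2.4.1 Example of a Quadratic Gap

Let the two classes be the unit spheres of two orthogonal subspaces of dimension $n/2$, with projections $\Pi_+$ and $\Pi_-$. This is the vector-in-subspace problem [12], [15], and $\Delta=\sqrt2$. The uniform distributions on the classes are $\sqrt{2/n}$-narrow about the origin. Hence $\sigma^2\le2/n$, and $R^*\ge cn$ by Corollary 2.1.

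On the other hand, Raz [15] showed that $k\le C\sqrt n$. To see this, let $G$ be a standard Gaussian vector. The statistic

$$\|\Pi_+(\sqrt t\,y+G)\|^2-\|\Pi_-(\sqrt t\,y+G)\|^2$$

has mean $\pm t$ and variance $4t+2n$. For $t=50\sqrt n$ its sign gives the label with probability at least $3/4$, and Lemma 4 in Appendix A applies. Thus $R^*\ge ck^2$, and the exponent $2$ cannot be lowered.

## 3 Design Considerations

### 3.1 Recognising a Good Distillation Point

Two simple properties guarantee a large margin.

*Narrow layers.* Suppose that a matrix $A$ satisfies $\|A(y-y')\|\ge\gamma$ whenever the labels differ. By (1), an $s$-narrow source has $\mathbb E\|A(Y-z)\|^2\le8s^2\|A\|_F^2$. The triangle inequality then gives

$$\sigma^2\ge\frac{\gamma^2}{32\|A\|_F^2}.\tag{5}$$

This supports a version of the bottleneck hypothesis of [1]. It suffices that the weights just after the distillation point keep the classes apart and have small Frobenius norm.

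*Convex pieces.* Suppose that $\mathcal Y$ is a union of $N$ closed single-label pieces, and that the convex hulls of differently labelled pieces are at distance at least $\gamma$. Condition an $s$-narrow source on its most likely piece. By Jensen's inequality, the conditional mean lies within $s\sqrt{2\ln 2N}$ of $z$. Therefore

$$\sigma^2\ge\frac{\gamma^2}{8\ln2N}.$$

### 3.2 Task-Appropriateness and Depth

Let $V=\mathbb E\|Y-\mathbb E[Y|T]\|^2>0$ be the within-class variance. The proof of Theorem 1 shows that the first term of (3) may be replaced by

$$5\cdot2^{-(R-H(T))\,\sigma^2/V}.\tag{6}$$

The exponent $\sigma^2/V$ has the form of the task-appropriateness of [1], with $\sigma$ in place of the distance between class means. The substitution matters. For the uniform source on the classes $\{\pm e_1\}$ and $\{\pm e_2\}$, the means coincide and task-appropriateness is zero, yet $\sigma^2\ge1/32$ by (2).

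The distillation rate need not improve with depth. Let $Y_2$ be the features of Section 2.4.1, with labels $T=\pm1$, and put

$$Y_1=(T,Y_2)/\sqrt2,\qquad Y_3=(\|\Pi_+Y_2\|,\|\Pi_-Y_2\|).$$

Each layer is a function of the previous one, and each has separation at least $\sqrt2$. By (5), $R^*\le64$ at $Y_1$ and at $Y_3$, whereas $R^*\ge cn$ at $Y_2$.

### 3.3 Deterministic Quantisers

Li and El Gamal [16] show that a test channel of rate $I$ is a random mixture of deterministic quantisers, with average output entropy at most $I+\ln(I+1)+C$. Since $L_\lambda\le\lambda$, a deterministic quantiser minimising entropy plus $\lambda$ times MSE satisfies (4) with $\delta=\ln(\lambda+1)+C$. Its entropy is at most $\lambda$. Taking $\lambda=C\sigma^{-2}\ln(2/\sigma)$ therefore gives task error at most $1/3$, coding one input at a time and without shared randomness.

## 4 Summary and Conclusion

At fixed class separation, the subgaussian margin determines the rate at which MSE distillation is guaranteed to solve a task. This rate is at most quadratic in the rate of the best oblivious codec, and it can be quadratic.

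Three limitations remain. The backend $h^*$ is independent of the source and the codec, but it need not agree with a given frozen network outside $\mathcal Y$. The comparison in Theorem 3 excludes competitors that infer the orientation of the classes from unlabelled data. Finally, we do not know whether the exponent $3$ in Theorem 4 can be lowered to $2$.

## Appendix A: Theorem Proofs

We repeatedly use the Donsker–Varadhan inequality, $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu\Phi-\ln\mathbb E_\mu e^\Phi$. We also use the following condition on a measure $\nu$, which forces its total mass to be at most one:

$$\int e^{\langle w,y-z\rangle}\,\nu(dy)\le e^{\theta\|w\|^2/2}\qquad\text{for all }w.\tag{7}$$

### A.1 Proof of Theorem 1

**Lemma 1.** *There is a backend $h^*$ extending $h$ such that every measure $\nu$ on $\mathcal Y$ satisfying (7) has $\nu\{y:h(y)\ne h^*(z)\}\le3\cdot2^{-\sigma^2/\theta}$.*

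*Proof.* Say that class $i$ *claims* $z$ if some source supported on that class is $s$-narrow about $z$ with $s<\sigma$. By Definition 2, at most one class claims $z$. Let $h^*(z)$ be that class, or a fixed label if there is none. For fixed $i$ and $s$, the set of such $z$ is closed by weak compactness, so $h^*$ is Borel. Constant sources show that $h^*$ extends $h$.

The bound is trivial unless $\theta<\sigma^2$. Put $\eta=2^{-\sigma^2/\theta}$ and suppose that $\nu(F)>\eta$. Then $j=\max\{1,-\log_2\nu(F)\}$ is less than $\sigma^2/\theta$. Jensen's inequality gives

$$\int e^{\langle w,y-z\rangle}\,\nu(dy|F)\le\big(2^je^{\theta j^2\|w\|^2/2}\big)^{1/j}=2e^{j\theta\|w\|^2/2}.$$

So $\nu(\cdot|F)$ is $s$-narrow about $z$ with $s^2=j\theta<\sigma^2$.

If class $i$ claims $z$, the other classes therefore have total mass at most $\eta$. If no class claims $z$, each class has mass at most $\eta$. In that case the total mass is at most $3\eta$. Otherwise, adding classes one at a time would give a group of mass in $(\eta,2\eta]$ whose complement has mass above $\eta$, contradicting Definition 2. ∎

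The next lemma is the optimality condition of [8], written for squared error.

**Lemma 2.** *Let $W\sim P$ have finite second moment, and let $\lambda>0$. There is a probability measure $Q$ such that, with $Z(y)=\int e^{-\lambda\|y-z\|^2}Q(dz)$, the measure*

$$\nu_z(dy)=e^{-\lambda\|y-z\|^2}Z(y)^{-1}P(dy)$$

*satisfies (7) with $\theta=1/(2\lambda)$ for every $z$. The channel $e^{-\lambda\|y-z\|^2}Z(y)^{-1}Q(dz)$ has posteriors $\nu_z$, posterior means $z$, and training loss $-\mathbb E\ln Z(W)$.*

*Proof.* Minimise $-\mathbb E\ln Z(W)$ over measures $Q$ of mass at most one. This set is vaguely compact. The functional is lower semicontinuous by Fatou's lemma and finite at a point mass. So a minimiser exists, and it has mass one.

Perturb $Q$ towards the point mass at $z$. Fatou's lemma applied to the difference quotient gives $\nu_z(\mathbb R^n)\le1$ for every $z$. Completing the square,

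$$\int e^{\langle w,y-z\rangle}\nu_z(dy)=e^{\|w\|^2/4\lambda}\,\nu_{z+w/(2\lambda)}(\mathbb R^n)\le e^{\|w\|^2/4\lambda}.$$

Since $\int\nu_z(\mathbb R^n)Q(dz)=1$, the mass of $\nu_z$ is one for $Q$-almost every $z$. The channel thus has output law $Q$ and posteriors $\nu_z$, which gives its training loss. Letting $w\to0$ in (7) shows that these posteriors have mean $z$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $W=Y$, so that $L_\lambda\le-\mathbb E\ln Z(Y)$. Take any codec, and let $p$ be its task error under $h^*$. Put $a=\lambda\sigma^2\ln2$ and

$$\Phi(y,z)=a\,\mathbf 1\{h(y)\ne h^*(z)\}-\lambda\|y-z\|^2-\ln Z(y).$$

By Lemmas 1 and 2, $\mathbb E e^{\Phi(Y,z)}\le1+3e^a4^{-\lambda\sigma^2}$ for every $z$. Applying the Donsker–Varadhan inequality to the joint law and the product of its marginals,

$$I(Y;\widehat Y)\ge ap-\lambda\mathbb E\|Y-\widehat Y\|^2+L_\lambda-3\cdot2^{-\lambda\sigma^2}.$$

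This proves (4).

Now let the rate be at most $R$, and put $x=\mathbb E\|Y-\widehat Y\|^2-D(R)$. If $D(R)=0$, use (4) with $\delta=R+\lambda x$ and let $\lambda\to\infty$.

Otherwise, the convex function $D$, which tends to zero, has a supporting line at $R$ of slope $-1/\lambda$ for some $\lambda>0$. Then $L_\lambda=R+\lambda D(R)$, so (4) holds with $\delta=\lambda x$. Hence

$$p\le5\cdot2^{-\lambda\sigma^2}+\frac{3x}{2\sigma^2},$$

the inequality being trivial when $\lambda\sigma^2<1$. The codec $\widehat Y=0$ shows that $R\le L_\lambda\le\lambda$, proving (3). The codec $\widehat Y=\mathbb E[Y|T]$ shows that $R\le H(T)+\lambda V$, proving (6). ∎

### A.2 Proof of Theorem 2

We subsample two opposed narrow sources. The sample size is chosen so that an optimal codec says almost nothing about most inputs.

*The source.* Let $\mu$ be the equal mixture of two opposed sources that are $2\sigma$-narrow about a common point, and let $z$ be the mean of $\mu$. By (1) and the standard equivalence of subgaussian conditions [17, Prop. 2.5.2 and Lemma 2.6.8], $\mu$ satisfies (7) with $\theta=C\sigma^2$. Put

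$$\varepsilon=10^{-5},\qquad v=\Delta^2/4\le1,\qquad B=\frac{R}{\varepsilon v},\qquad N=\lceil e^{8B}\rceil .$$

Choose $c$ in the theorem so that its hypothesis gives $\theta B\le\varepsilon v$.

Draw $N$ independent points from each of the two sources, and let $P$ be the empirical law of all $2N$ points. The exponential function is $e^{2B}$-Lipschitz on $[-2B,2B]$. Symmetrisation and the contraction principle [18, Ch. 11], applied to each half of the sample, give

$$\mathbb E\sup_{\|w\|\le B}\int e^{\langle w,y-z\rangle}(P-\mu)(dy)\le\frac{4Be^{2B}}{\sqrt N}\le\frac1B\le\varepsilon .$$

Fix a sample for which the supremum is at most $\varepsilon$, and let $Y\sim P$. Every label has probability at most $1/2$. Two independent copies of $Y$ are at distance at least $\Delta$ with probability at least $1/2$, so the variance of $Y$ is at least $v$. Also $H(Y)\le\ln 2N\le9B$.

*The slope.* Take a $Y$-optimal codec at rate $R$. Optimality forces $\widehat Y=\mathbb E[Y|\widehat Y]$. Define the random variables

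$$r=\|\widehat Y-z\|\le2,\qquad K=\mathrm{KL}(P_{Y|\widehat Y}\|P).$$

The Donsker–Varadhan inequality gives

$$K\ge br-\theta b^2/2-\varepsilon\qquad(0\le b\le B).\tag{8}$$

Taking $b=B$ and using $\mathbb EK\le R$, we get $\mathbb Er\le3\varepsilon v$. Consequently

$$D(R)=\mathbb E\|Y-z\|^2-\mathbb Er^2\ge v/2 .$$

As in Section A.1, the codec minimises the training loss for some $\lambda>0$. Comparison with lossless coding gives $\lambda v/2\le9B$. Hence $\lambda\le18B/v$ and $\theta\lambda\le1/4$.

*Merging reconstructions.* Let $F=\{r\le v/72\}$. Markov's inequality gives $\Pr(F^c)\le216\varepsilon$. On $F$ we have $4\lambda r\le B$, so (8) with $b=4\lambda r$ yields

$$K\ge2\lambda r^2-\varepsilon .\tag{9}$$

Modify the codec by replacing $\widehat Y$ with $z$ on $F$. The MSE increases by $\mathbb E[r^2\mathbf 1_F]$. The contribution of $F$ to the rate changes from $\mathbb E[K\mathbf 1_F]$ to

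$$\Pr(F)\,\mathrm{KL}(P_{Y|F}\|P)\le\Pr(F)\ln\frac1{\Pr(F)}\le\Pr(F^c).$$

The training loss cannot decrease, so by (9),

$$\mathbb E[K\mathbf 1_F]\le216\varepsilon+\lambda\mathbb E[r^2\mathbf 1_F]\le216\varepsilon+\tfrac12\mathbb E[K\mathbf 1_F]+\tfrac\varepsilon2 .$$

Thus $\mathbb E[K\mathbf 1_F]\le433\varepsilon$. By Pinsker's inequality, any backend is correct with probability at most

$$\tfrac12+216\varepsilon+\sqrt{433\varepsilon/2}<\tfrac35 .\qquad∎$$

### A.3 Proof of Theorem 3

Let $d\ge3$, and let $f^{(\ell)}$ denote the degree-$\ell$ spherical harmonic component of $f\in L^2(S^{d-1})$, with the uniform probability measure. Let $\omega$ be a coordinate of a uniform point of $S^{d-2}$. For a Haar-distributed orthogonal matrix $O$, the formulas of Funk–Hecke and Laplace [19] state that

$$\mathbb E f(Ou)g(Ou')=\sum_{\ell\ge0}\Gamma_\ell(\langle u,u'\rangle)\langle f^{(\ell)},g^{(\ell)}\rangle,\qquad\Gamma_\ell(x)=\mathbb E\big(x+i\omega\sqrt{1-x^2}\big)^\ell .\tag{10}$$

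Beckner's hypercontractive inequality for the Poisson semigroup [20] gives

$$\sum_{\ell\ge0}r^\ell\|f^{(\ell)}\|_2^2\le\|f\|_{1+r}^2\qquad(0\le r\le1).\tag{11}$$

**Lemma 3.** *Let $(\xi,U)$ be a random pair with $U\in S^{d-1}$, and let $m_\xi:S^{d-1}\to\{1,\dots,M\}$ be jointly measurable. Let $p(\xi)$ be the law of $m_\xi$ at a uniform point, and let $q(O)$ be the law of $m_\xi(OU)$ for fixed $O$. For every probability vector $\pi$ and Haar-distributed $O$,*

$$\mathbb E\|q(O)-\pi\|_1\le\mathbb E\|p(\xi)-\pi\|_1+\Big(\mathbb EM^{2|\langle U,U'\rangle|+2|\omega|}-1\Big)^{1/2},$$

*where $(\xi',U')$ is a copy of $(\xi,U)$, and the two pairs and $\omega$ are independent.*

*Proof.* For each $j$ and $\xi$, mix the indicator of $\{m_\xi=j\}$ with the constant $0$ or $1$ to obtain a function $f_{j,\xi}$ with values in $[0,1]$ and mean $\pi_j$. Its $L^1$ distance from the indicator is $|p_j(\xi)-\pi_j|$. Since $OU$ is uniform for fixed $(\xi,U)$, this replacement accounts for the first term.

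It remains to bound $\sum_j\mathbb E|A_j|$, where $A_j=\mathbb E_{\xi,U}f_{j,\xi}(OU)-\pi_j$. Indices with $\pi_j=0$ contribute nothing. Put $r=\min\{1,|\langle U,U'\rangle|+|\omega|\}$. By (10), Cauchy–Schwarz and (11),

$$\mathbb EA_j^2\le\mathbb E\sum_{\ell\ge1}r^\ell\|f^{(\ell)}_{j,\xi}\|_2\|f^{(\ell)}_{j,\xi'}\|_2\le\mathbb E\,\pi_j^{2/(1+r)}-\pi_j^2 .$$

By Cauchy–Schwarz and concavity,

$$\Big(\sum_j\mathbb E|A_j|\Big)^2\le\sum_j\frac{\mathbb EA_j^2}{\pi_j}\le\mathbb E\sum_j\pi_j^{(1-r)/(1+r)}-1\le\mathbb EM^{2r}-1 .\qquad∎$$

*Proof of Theorem 3.* Suppose that opposed sources $Y^\pm$ are $s$-narrow about $z$, with

$$s=\varepsilon\min\{\Delta/k,\ \Delta^2/\sqrt k\}.$$

We derive a contradiction when $\varepsilon$ is a sufficiently small absolute constant. Below, $o(1)$ denotes a quantity tending to zero with $\varepsilon$, uniformly in everything else.

Take an oblivious codec that solves the task with $M\le e^k$. For each $O$, its decoder outputs a label from the group of $Y^+$ with probability at least $2/3$ on $Y^+$, and at most $1/3$ on $Y^-$. Averaging over Haar-distributed $O$ and fixing the shared randomness gives a deterministic $m$ with

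$$\mathbb E_O\big\|\operatorname{law}(m(OY^+))-\operatorname{law}(m(OY^-))\big\|_1\ge2/3 .\tag{12}$$

By (2), $n\ge k^2/(32\varepsilon^2)$. We will use Lemma 3 with $d=n-1$, for which this implies $\mathbb Ee^{2k|\omega|}=1+o(1)$.

Write $z=\alpha e$ with $\alpha\ge0$ and $\|e\|=1$, and put $v=1-\alpha$. By (1), $\mathbb E\|Y^\pm-e\|^2\le2v+6s$. Hence $\Delta^2\le8v+24s$, and so $\Delta^2/10\le v\le1$.

*Step 1: nearby latitudes give similar messages.* For a unit vector $a$, let $p(a,\xi)$ be the law of $m(x)$ when $x$ is uniform on $\{x\in S^{n-1}:\langle x,a\rangle=\xi\}$. We claim that there are probability vectors $\pi(a)$ such that, for uniform $a$,

$$\mathbb E_a\|p(a,\xi)-\pi(a)\|_1=o(1)\qquad\text{whenever }|\xi-\alpha|\le v\sqrt{\varepsilon/k}.\tag{13}$$

Write $\xi=\alpha+v\tau$. Choose $b$ uniformly on the sphere, and then a uniformly random pair of unit vectors $a',x'\in b^\perp$ with $\langle a',x'\rangle=\tau$. Put

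$$a=\sqrt\alpha\,b+\sqrt v\,a',\qquad x=\sqrt\alpha\,b+\sqrt v\,x'.$$

The pair $(a,x)$ has an orthogonally invariant law and inner product $\xi$. So $p(a,\xi)$ is the law of $m(x)$ given $a$. Define $\pi(a)=\mathbb E[p(b,\sqrt\alpha)\,|\,a]$, which does not depend on $\xi$. By convexity, the left side of (13) is at most

$$\mathbb E\big\|\operatorname{law}(m(x)\,|\,a,b)-p(b,\sqrt\alpha)\big\|_1 .$$

Fix $b$ and apply Lemma 3 in $b^\perp$ to the single map $u\mapsto m(\sqrt\alpha\,b+\sqrt v\,u)$, with $\pi=p(b,\sqrt\alpha)$. Take $U$ uniform among unit vectors having inner product $\tau$ with a fixed unit vector, whose rotated image is $a'$. The first term in the lemma vanishes. Moreover $|\langle U,U'\rangle|\le\tau^2+|\omega'|$, with $\omega'$ distributed as $\omega$. Since $k\tau^2\le\varepsilon$, the second term is $o(1)$. This proves (13).

*Step 2: each source resembles a mixture of latitudes.* Let $Y$ be either of $Y^\pm$. Write $Y=\xi e+\sqrt{1-\xi^2}\,U$, with $U$ a unit vector in $e^\perp$. By (1) and Chebyshev's inequality, the condition in (13) fails with probability at most $8s^2k/(\varepsilon v^2)\le800\varepsilon$. Condition $Y$ on its holding. This changes every message law by $o(1)$, and at most doubles the tail bound in (1).

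Now $1-\xi^2\ge v/4$. Since $U'\perp z$, we have $|\langle U,U'\rangle|\le2|\langle Y-z,U'\rangle|/\sqrt v$. Hence

$$\Pr\big(k|\langle U,U'\rangle|>x\big)\le8e^{-x^2v/(8k^2s^2)}\le8e^{-x^2/(80\varepsilon^2)},$$

and so $\mathbb Ee^{2k|\langle U,U'\rangle|}=1+o(1)$.

Given $a=Oe$, the restriction of $O$ is a uniformly random isometry from $e^\perp$ to $a^\perp$. Apply Lemma 3 with $m_\xi(u)=m(\xi a+\sqrt{1-\xi^2}\,u)$ and $\pi=\pi(a)$. Averaging over $a$ and using (13) gives

$$\mathbb E_O\big\|\operatorname{law}(m(OY))-\pi(Oe)\big\|_1=o(1).$$

This holds for both sources with the same $\pi$, contradicting (12). ∎

### A.4 Proof of Theorem 4

Throughout, $G$ is a standard Gaussian vector independent of the source. The next lemma is standard rejection sampling.

**Lemma 4.** *Let $t\ge50$. If some randomised rule recovers $h(y)$ from $y+G/\sqrt t$ with probability at least $3/4$ for every $y\in\mathcal Y$, then $k\le2t+1$.*

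*Proof.* Share $M=\lceil e^{2t}\rceil$ independent standard Gaussian vectors. On input $x$, put $\Lambda(g)=e^{\sqrt t\langle x,g\rangle-t/2}$. Accept each shared vector $g$ with probability $e^{-t}\Lambda(g)\mathbf 1\{\Lambda(g)\le e^t\}$, and send the first accepted index.

An accepted vector has the law of $\sqrt t\,x+G$ conditioned on $\{\Lambda\le e^t\}$, an event of probability at least $1-e^{-t/8}$. The probability that none is accepted is at most $\exp(-e^t/2)$. When $x=Oy$, the decoder applies $O^{-1}/\sqrt t$ to the selected vector and then uses the given rule. The total error is below $1/3$. ∎

*Proof of Theorem 4.* We apply an MSE-optimal codec to the noisy feature. We then bound the bias that it introduces by the information it retains about the noise, an idea from adaptive data analysis [21].

Put $\lambda=1100/\sigma^2$ and $t=\lambda^{3/2}$. Fix a source $Y$, let $W=Y+G/\sqrt t$, and let $\widehat W$ be the output of the channel of Lemma 2 for $W$.

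*Information about the noise.* For fixed $Y$, the logarithm of the channel's density at $z$, relative to $Q$, has gradient $2\lambda(z-\mathbb E[\widehat W|W])/\sqrt t$ with respect to $G$. Apply the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}f\le\frac12\mathbb E[f\|\nabla\ln f\|^2]$ [18, Ch. 5] to this density, and integrate over $z$ and $Y$. This gives

$$I(G;\widehat W)\le I(G;\widehat W\,|\,Y)\le\frac{2\lambda^2\beta^2}{t},\qquad\beta^2=\mathbb E\|\widehat W\|^2\le\mathbb E\|W\|^2<\infty .$$

The Donsker–Varadhan inequality gives $\mathbb E\|\mathbb E[G|\widehat W]\|^2\le2I(G;\widehat W)$. Since $\widehat W=\mathbb E[Y|\widehat W]+\mathbb E[G|\widehat W]/\sqrt t$, it follows that

$$\beta\le1+2\lambda\beta/t\le1+\beta/2 .$$

Hence $\beta\le2$ and $I(G;\widehat W)\le8\sqrt\lambda$.

*The posterior of $Y$.* Let $\iota$ be the information density of $(G,\widehat W)$. Put $J=90\sqrt\lambda$ and $F=\{\iota\le J\}$. Since $\mathbb E\max\{\iota,0\}\le I(G;\widehat W)+1$, we have $\Pr(F^c)\le1/10$.

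On $F$, the conditional density of $G$ relative to its prior is at most $e^J$. Jensen's inequality therefore gives

$$\mathbb E\big[e^{\langle w,G\rangle}\mathbf 1_F\,\big|\,\widehat W\big]\le\big(e^{J+J^2\|w\|^2/2}\big)^{1/J}=e^{1+J\|w\|^2/2}.$$

Writing $Y=W-G/\sqrt t$, and using Cauchy–Schwarz and Lemma 2,

$$\mathbb E\big[e^{\langle w,Y-\widehat W\rangle}\mathbf 1_F\,\big|\,\widehat W\big]\le e^{\|w\|^2/(2\lambda)}\,e^{1/2+J\|w\|^2/t}\le2e^{181\|w\|^2/(2\lambda)} .$$

So half of the measure $\Pr(Y\in\cdot\,,F\,|\,\widehat W)$ satisfies (7), with $z=\widehat W$ and $\theta=181/\lambda$. By Lemma 1,

$$\Pr(h^*(\widehat W)\ne T)\le\tfrac1{10}+6\cdot2^{-1100/181}<\tfrac15 .$$

*Removing the dependence on the source.* Consider the error probabilities of randomised rules based on $y+G/\sqrt t$, as functions of $y$. They form a convex set of continuous functions on the compact set $\mathcal Y$. We have shown that every probability measure on $\mathcal Y$ gives one of them an average below $1/5$.

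If none were everywhere below $1/4$, the Hahn–Banach theorem would separate this convex set from the open convex set $\{f:\max f<1/4\}$. The separating functional would normalise to a probability measure giving every rule an average error of at least $1/4$, a contradiction. So Lemma 4 applies, and $k\le2t+1\le C\sigma^{-3}$. ∎
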